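# Koopman Spectrum on the Linear–Radial Product RKHS: A Short Proof of the Corrected Formula for Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Ye (2025) consider a map on a compact invariant region that is smoothly conjugate to its invertible Jacobian $F$ at an interior equilibrium. Their main theorem asserts that the Koopman spectrum, on the space of linear functions times $W^{s,2}$ functions, is the closure of the set of products of eigenvalues of $F$. This is false for every stable $F$, so it cannot be proved as stated. We determine the true spectrum under the same hypotheses, except that for fractional $s$ we require Hölder smoothness strictly above $s$. If $|\det F|=1$, the asserted identity holds. Otherwise, the spectrum consists of the eigenvalue products and the closed disk of radius $R=\rho^{s+1}|\det F|^{-1/2}$, where $\rho$ is the spectral radius of $F$. It therefore lies in the open unit disk exactly when $\rho^{2s+2}<|\det F|$, which fails for some linear contractions of the plane. Tang (2026) has already noted the need for a correction and obtained this radius, for flows, as an upper bound on the essential spectrum. Our proof is elementary and gives equality for every admissible $F$.

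## 1. Introduction

The Koopman operator $A:g\mapsto g\circ f$ turns a nonlinear map $f$ into a linear map on functions. One would like to read the stability of an equilibrium from $\sigma(A)$, as one does for a matrix. Whether this is possible depends on the space on which $A$ acts.

**Function spaces for the Koopman operator.** On suitable spaces of analytic functions, the spectrum at a stable equilibrium is generated by the Jacobian eigenvalues (Mezić, 2020). For learning from data, Sobolev spaces are more convenient, since they are Koopman-invariant reproducing kernel Hilbert spaces (RKHSs) under mild conditions (Köhne et al., 2025). However, they contain the constants, so $1$ is always an eigenvalue. Tang and Ye (2025) remove the constants by multiplying the Sobolev kernel by the linear kernel. For a system smoothly conjugate to $F=\mathrm Df(0)$, their main result (Theorem 8) asserts that

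$$\sigma(A)=\overline{\langle\sigma(F)\rangle},\qquad\text{and hence }\sigma(A)\subset\mathbb D\text{ if }F\text{ is stable}.\tag{1}$$

Here $\langle\sigma(F)\rangle$ is the set of nonempty products of eigenvalues of $F$, and $\mathbb D$ is the open unit disk.

**Spectrum and stability at finite smoothness.** The argument given for (1) inverts $\lambda I-A$ on polynomials and extends the inverse by density. That inverse need not be bounded, and both assertions in (1) fail.

The closest earlier work is Tang (2026), who points out that (1) needs correcting and describes the spectrum as a disk together with isolated eigenvalue products. For flows and $W^{s,p}$-based spaces of integer order, he bounds the essential spectral radius by a Lasota–Yorke inequality. For $p=2$ the bound is our $R$, and it is reported to be sharp in the isotropic case. Our comparison relies on the account of results in the introduction of that preprint.

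**Related techniques.** Spectra consisting of a disk and a sequence of eigenvalues are classical for holomorphic composition operators, where one also splits off the polynomials (Kamowitz, 1975; Cowen and MacCluer, 1994). They are equally familiar for transfer operators of expanding maps (Keller, 1984; Collet and Isola, 1991; Gundlach and Latushkin, 2003). From the latter theory we borrow the idea of summing a backward orbit of a function in the kernel of the operator. Testing with rapidly oscillating functions is also a standard device.

**Contributions of this work.** We keep the conjugacy hypothesis of Tang and Ye and compute $\sigma(A)$ exactly (Theorem 5). The proof has two steps.

1. Modulo polynomials, the Sobolev norm is controlled by a homogeneous seminorm, which scales explicitly under $F$. This gives the upper bound.
2. A telescoping sum, tested on one oscillating bump, shows that the whole disk belongs to the spectrum.

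We need no Lasota–Yorke inequality, compact embedding, or theory of the essential spectrum, and we use no result of either paper above. To our knowledge, equality without an isotropy assumption is new. It yields a necessary and sufficient condition for each assertion in (1). We do not treat $p\ne2$ or compute the spectrum without a conjugacy. Proofs of the numbered results are in Appendix A.

## 2. Preliminaries

Let $\mathbb X\subset\mathbb R^d$ be the closure of a bounded open set containing $0$, and consider $x_{n+1}=f(x_n)$ with $f:\mathbb X\to\mathbb X$. Observables are complex-valued and are identified if they agree almost everywhere. Matrices carry the Euclidean operator norm.

### 2.1. Sobolev–Hilbert spaces

Fix a real $s>0$. With the unitary Fourier transform, the norm of $W^{s,2}=W^{s,2}(\mathbb R^d)$, for scalar or vector functions, is given by

$$\|h\|_s^2=\|h\|_{L^2}^2+[h]_s^2,\qquad [h]_s^2=\int|\omega|^{2s}|\hat h(\omega)|^2\,\mathrm d\omega .$$

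A function on a compact set is called $C^s$ if it has a $C^s$ extension to a neighborhood. For fractional $s$, we take $C^s$ to mean Hölder class $C^{s'}$ for some $s'>\max\{s,1\}$.

Tang and Ye allow $s'=s$, but then $A$ need not act on their space. For example, let $\phi$ be Hölder of order $s$ and in $W^{s,2}$ on no interval. If $f(x)=x(\frac12+\epsilon\phi(x))$ on $[-1,1]$, then $A$ sends the coordinate function to $f$, which is not in $W^{s,2}$.

We use one standard fact about Sobolev spaces.

> **(S)** If $\psi$ is a $C^s$ diffeomorphism between open subsets of $\mathbb R^d$, and $\phi$ is $C^s$ with compact support in the domain of $\psi$, then $h\mapsto\phi\cdot(h\circ\psi)$ is bounded on $W^{s,2}$.

For integer $s$, this is the chain and product rules (Adams and Fournier, 2003, Chapter 3). For fractional $s$, the same rules reduce it to $0<s<1$, where it follows from the Slobodeckij double integral.

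### 2.2. The linear–radial product space

Define the Hilbert space

$$\mathcal H=\mathcal H(\mathbb X)=\{(x^\top h)|_{\mathbb X}:h\in(W^{s,2})^d\},\qquad \|g\|_{\mathcal H}=\inf\{\|h\|_s:g=x^\top h\text{ on }\mathbb X\}.$$

Suppose that $s>d/2$ and $\kappa^=$ is a radial kernel with native space $W^{s,2}$. Then $\mathcal H$ is, up to an equivalent norm, the RKHS of $x^\top x'\,\kappa^=(x,x')$ (Aronszajn, 1950). This is the space of Tang and Ye. The infimum is needed because $g$ does not determine $h$.

## 3. Koopman Operator in Linearizing Coordinates

As in Tang and Ye (2025), a *$\Phi^s$-homeomorphism* is a bijection $\psi:\mathbb X\to\mathbb Z\subset\mathbb R^d$ such that both $\psi$ and $\psi^{-1}$ have the form $x\mapsto\Psi(x)x$, with $\Psi$ a matrix of $C^s$ functions.

**Assumption 1.** *There are a $\Phi^s$-homeomorphism $\psi$ and an invertible real matrix $F$ such that $\psi(f(x))=F\psi(x)$ on $\mathbb X$.*

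With our convention for fractional $s$, the hypotheses of their Theorem 8 imply Assumption 1 with $F=\mathrm Df(0)$. We write

$$\rho=\max_{\lambda\in\sigma(F)}|\lambda|,\qquad R=\frac{\rho^{s+1}}{|\det F|^{1/2}},\qquad \overline{\mathbb D}_R=\{\lambda\in\mathbb C:|\lambda|\le R\}.$$

The first lemma reduces everything to a linear map.

**Lemma 2.** *Under Assumption 1, $A$ is bounded on $\mathcal H(\mathbb X)$ and is similar to $g\mapsto g\circ F$ on $\mathcal H(\mathbb Z)$. The set $\mathbb Z$ is the closure of a bounded open set containing $0$, and $F\mathbb Z\subset\mathbb Z$. Moreover, $\sup_{n\ge0}\|F^n\|<\infty$, so $\rho\le1$ and $|\det F|\le1$.*

## 4. Koopman Spectrum and Stability of the Equilibrium

Each factor of $R$ has a simple origin. In one time step, the linear factor of an observable contributes $\rho$, its $s$ derivatives contribute $\rho^s$, and the change of variables in $L^2$ contributes $|\det F|^{-1/2}$.

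### 4.1. Spectrum outside the disk

Polynomials supply the eigenvalue products, and what remains grows at rate at most $R$.

**Lemma 3.** *Under Assumption 1, $\langle\sigma(F)\rangle\subset\sigma(A)\subset\langle\sigma(F)\rangle\cup\overline{\mathbb D}_R$.*

### 4.2. Spectrum inside the disk

If $F$ contracts volume, some open set of states has no preimage in $\mathbb X$. Functions supported there are annihilated by $A$, and their backward orbits obstruct the resolvent.

**Lemma 4.** *Under Assumption 1, if $|\det F|<1$, then $\overline{\mathbb D}_R\subset\sigma(A)$.*

### 4.3. The corrected spectrum–stability relation

**Theorem 5.** *Under Assumption 1, $|\det F|\le 1$ and*

$$\sigma(A)=\begin{cases}\langle\sigma(F)\rangle\cup\overline{\mathbb D}_R,&|\det F|<1,\\[3pt] \overline{\langle\sigma(F)\rangle},&|\det F|=1.\end{cases}$$

This settles when each part of (1) holds.

**Corollary 6.** *Under Assumption 1, the spectral radius of $A$ is $\max\{\rho,R\}$. Furthermore:*

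1. *$\sigma(A)=\overline{\langle\sigma(F)\rangle}$ if and only if $|\det F|=1$. In particular, the identity fails for every stable $F$.*
2. *$\sigma(A)\subset\mathbb D$ if and only if $\rho^{2s+2}<|\det F|$.*

Tang and Ye also derive from (1) a data-driven stability certificate (their Theorem 13), assuming that distinct multi-indices give distinct eigenvalue products. Its conclusion is true, because that assumption already implies stability without reference to the data.

**Proposition 7.** *Under Assumption 1, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$. If the products $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$, $|\alpha|\ge1$, are pairwise distinct, then the origin is asymptotically stable.*

## 5. Examples

**Failure of the identity.** Let $f(x)=x/2$ on $[-1,1]$. For every real $\beta>\lceil s\rceil$, the function $x|x|^\beta$ belongs to $\mathcal H$ and has eigenvalue $2^{-1-\beta}$. Taking $\beta$ non-integer refutes (1) directly. Eigenfunctions of this kind are well known; see, e.g., Kvalheim and Revzen (2021).

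**Failure of the stability assertion.** On $[-1,1]^2$, let

$$f(x_1,x_2)=\big(\tfrac12x_1,\;2^{-2s-3}x_2\big).$$

This is a strict contraction, and $\psi=\mathrm{id}$ is a conjugacy. Since $R=2^{-s-1}\cdot2^{s+2}=2$, the spectrum is the entire closed disk of radius $2$.

**Van der Pol oscillator.** Let $f$ be the time-$\Delta$ map of $\dot x_1=x_2$, $\dot x_2=\mu(1-x_1^2)x_2-x_1$. For $\mu=-1$ and $\mu=-4$, the Jacobian eigenvalues of the vector field are $(-1\pm\mathrm i\sqrt3)/2$ and $-2\pm\sqrt3$, respectively. Both pairs are stable and nonresonant. Poincaré's linearization theorem (Arnold, 1988, Chapter 5) therefore gives Assumption 1 on a small invariant neighborhood of $0$.

- For $\mu=-1$, the stable case simulated by Tang and Ye, $R=e^{-s\Delta/2}<1$. Thus $\sigma(A)\subset\mathbb D$, in agreement with their experiment.
- For $\mu=-4$, $R=e^{\Delta(2-(s+1)(2-\sqrt3))}$. Thus $\sigma(A)\subset\mathbb D$ exactly when $s>3+2\sqrt3\approx6.46$.

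## 6. Discussion of Consequences for Koopman-based Control

For a stable system satisfying Assumption 1, Corollary 6 says how smooth the kernel must be for the spectrum to display stability:

$$s>\frac{\log|\det F|}{2\log\rho}-1 .$$

If all eigenvalues have the same modulus, the threshold is $d/2-1$, so every RKHS in this family qualifies. The threshold grows without bound as the time scales separate.

When $R>1$, the operators $A^n$ are not uniformly bounded, so $\|A^ng\|_{\mathcal H}$ is unbounded for some $g$. The series $\sum_nA^nQA^{*n}$, proposed by Tang and Ye to solve a kernel Lyapunov equation, then diverges for the rank-one operator $Q=\langle\cdot,g\rangle g$.

The implication from spectrum to stability remains valid, even without a conjugacy. For $s>d/2$, Sobolev embedding gives $|g(x)|\le C|x|\,\|g\|_{\mathcal H}$. If $A$ is bounded, applying this to $A^n$ of each coordinate function gives $|f^n(x)|\le C'\|A^n\|\,|x|$. Hence $\sigma(A)\subset\mathbb D$ implies exponential stability.

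## 7. Conclusion

For a smoothly linearizable map on a compact invariant region, the Koopman spectrum on the linear–radial product space is the closure of the eigenvalue products only when $|\det F|=1$. Otherwise it also contains the disk of radius $\rho^{s+1}|\det F|^{-1/2}$, and nothing more. A stable system of this kind has its spectrum in $\mathbb D$ precisely when that radius is below $1$.

## Appendix A. Proofs of the Results in the Main Text

Constants $C$ may change from line to line. They never depend on $n$ or on the test functions $g,h,w$.

### A.1. Proof of Lemma 2

Differentiating $\psi^{-1}\circ\psi=\mathrm{id}$ shows that $\mathrm D\psi$ is invertible on $\operatorname{int}\mathbb X$ and, by continuity of the resulting identity, on $\mathbb X$. Since $\psi$ is injective on the compact set $\mathbb X$, it extends to a $C^s$ diffeomorphism between neighborhoods of $\mathbb X$ and $\mathbb Z$. As $\psi(0)=0$, the set $\mathbb Z$ has the stated form.

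Write $\psi(x)=\Psi(x)x$, and let $\zeta$ be a smooth cutoff equal to $1$ on $\mathbb X$ and supported close to $\mathbb X$. If $g=z^\top h$ on $\mathbb Z$, then

$$g\circ\psi=x^\top\big(\zeta\Psi^\top(h\circ\psi)\big)\quad\text{on }\mathbb X.$$

By (S), composition with $\psi$ is bounded from $\mathcal H(\mathbb Z)$ to $\mathcal H(\mathbb X)$. By symmetry, so is its inverse. The relation $\psi\circ f=F\psi$ now gives the similarity and $F\mathbb Z\subset\mathbb Z$. Since $\mathbb Z$ is bounded and contains a ball about $0$, the powers of $F$ are bounded.

For an invertible matrix $M$, we have $(x^\top h)\circ M=x^\top h_M$, where $h_M=M^\top(h\circ M)$. The Fourier transform of $h\circ M$ is $|\det M|^{-1}\hat h(M^{-\top}\omega)$, so a change of variables gives

$$[h_M]_s\le\frac{\|M\|^{s+1}}{|\det M|^{1/2}}[h]_s,\qquad \|h_M\|_{L^2}\le\frac{\|M\|}{|\det M|^{1/2}}\|h\|_{L^2}.\tag{2}$$

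Taking $M=F$ proves boundedness. ∎

*In A.2–A.4 we use Lemma 2 to assume that $f=F$ and $\mathbb X=\mathbb Z$.*

### A.2. Proof of Lemma 3

Let $\mathcal P_m\subset\mathcal H$ be the polynomials of degree at most $m$ that vanish at $0$. Choose a basis $\ell_1,\dots,\ell_d$ of complex linear forms with $\ell_i\circ F-\lambda_i\ell_i\in\operatorname{span}\{\ell_j:j<i\}$. Order the monomials $\ell^\alpha$ by $\sum_i i\alpha_i$. In this basis, $A|_{\mathcal P_m}$ is triangular with diagonal entries $\lambda^\alpha$, $1\le|\alpha|\le m$. Since $m$ is arbitrary, this proves the first inclusion.

Now fix $m=\lceil s\rceil$. We claim that

$$\operatorname{dist}_{\mathcal H}(x^\top h,\mathcal P_m)\le C[h]_s.\tag{3}$$

This is a Bramble–Hilbert inequality (cf. Dupont and Scott, 1980), and it has a short proof. Split $h=h_0+h_1$, where $\hat h_0$ is the part of $\hat h$ on $|\omega|\le1$. Then $\|h_1\|_s\le\sqrt2\,[h]_s$. For $|\alpha|=m$, Cauchy–Schwarz gives

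$$\sup|\partial^\alpha h_0|\le C\int_{|\omega|\le1}|\omega|^s|\hat h(\omega)|\,\mathrm d\omega\le C[h]_s.$$

Let $p$ be the Taylor polynomial of $h_0$ at $0$ of degree $m-1$, and fix $\zeta\in C_c^\infty$ equal to $1$ on $\mathbb X$. By Taylor's theorem, all derivatives of $\zeta(h_0-p)$ of order at most $m$ are bounded by $C[h]_s$. Hence $\|\zeta(h_0-p)+h_1\|_s\le C[h]_s$. Since $x^\top p\in\mathcal P_m$, this proves (3).

Combining (3) with (2) for $M=F^n$, we obtain

$$\operatorname{dist}_{\mathcal H}(A^ng,\mathcal P_m)\le C\,\|F^n\|^{s+1}|\det F|^{-n/2}\,\|g\|_{\mathcal H}.$$

By Gelfand's formula, the operator induced by $A$ on $\mathcal H/\mathcal P_m$ has spectral radius at most $R$. If $|\lambda|>R$ and $\lambda\notin\langle\sigma(F)\rangle$, then $\lambda I-A$ is bijective on both $\mathcal P_m$ and $\mathcal H/\mathcal P_m$. It is therefore bijective on $\mathcal H$, and $\lambda\notin\sigma(A)$. ∎

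### A.3. Proof of Lemma 4

Let $\lambda\notin\sigma(A)$. Since $\sigma(A)$ is closed, it suffices to show that $|\lambda|\ge R$.

The open set $\mathbb U=\operatorname{int}\mathbb X\setminus F\mathbb X$ is nonempty. Otherwise the closed set $F\mathbb X$ would contain $\mathbb X$, which has larger volume. Fix a nonzero $\chi\in C_c^\infty(\mathbb U)$. By (S), $\|\chi g\|_s\le C\|g\|_{\mathcal H}$. Fix also a nonzero complex linear form $\ell$ with $\ell\circ F=\nu\ell$ and $|\nu|=\rho$.

For $w\in C_c^\infty(\mathbb U)$ and $j\ge0$, put

$$u_j=(\ell w)\circ F^{-j}=\nu^{-j}\,\ell\cdot(w\circ F^{-j})\in\mathcal H.$$

We have $Au_0=0$, because $w$ vanishes on $F\mathbb X$. For $j\ge1$, we have $Au_j=u_{j-1}$, and $\chi u_j=0$ because $u_j$ is supported in $F\mathbb X$. Thus $g=\sum_{j=0}^n\lambda^ju_j$ satisfies

$$(\lambda I-A)g=\lambda^{n+1}u_n,\qquad \chi g=\chi\ell w.$$

Since $(\lambda I-A)^{-1}$ is bounded,

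$$\|\chi\ell w\|_s\le C\|g\|_{\mathcal H}\le C|\lambda|^{n+1}\rho^{-n}\,\|w\circ F^{-n}\|_s.\tag{4}$$

Choose a real unit vector $\xi$ such that $\eta=(F^n)^\top\xi$ has length $\|F^n\|\ge\rho^n$. For $\tau>0$, take

$$w=\chi\, e^{\mathrm i\tau\eta^\top x},\qquad\text{so that}\qquad w\circ F^{-n}=(\chi\circ F^{-n})\,e^{\mathrm i\tau\xi^\top x}.$$

For any $\varphi\in C_c^\infty$ and $\theta\in\mathbb R^d$, dominated convergence on the Fourier side gives

$$\lim_{\tau\to\infty}\tau^{-s}\|\varphi\, e^{\mathrm i\tau\theta^\top x}\|_s=|\theta|^s\|\varphi\|_{L^2}.$$

Divide (4) by $\tau^s$ and let $\tau\to\infty$ with $n$ fixed. We obtain

$$\rho^{ns}\|\chi^2\ell\|_{L^2}\le C|\lambda|^{n+1}\rho^{-n}|\det F|^{n/2}\|\chi\|_{L^2}.$$

As $\chi^2\ell\not\equiv0$, this says that $R^n\le C|\lambda|^{n+1}$ for all $n$. Hence $|\lambda|\ge R$. ∎

### A.4. Proof of Theorem 5

For $|\det F|<1$, combine Lemmas 3 and 4.

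Suppose that $|\det F|=1$. Since $\rho\le1$, all eigenvalues of $F$ have modulus $1$. Since its powers are bounded, $F$ is diagonalizable over $\mathbb C$, and its negative powers are bounded too. The open set $\operatorname{int}\mathbb X\setminus F\mathbb X$ has volume zero and so is empty, which gives $F\mathbb X=\mathbb X$. By (2), $A$ is invertible and its positive and negative powers are uniformly bounded. Together with Lemma 3, this yields

$$\overline{\langle\sigma(F)\rangle}\subset\sigma(A)\subset\partial\mathbb D.$$

If some eigenvalue of $F$ is not a root of unity, its powers are dense in $\partial\mathbb D$, and we are done. Otherwise, $\langle\sigma(F)\rangle$ is the group of $q$-th roots of unity for some $q$. Then $F^q=I$, so $A^q=I$ and $\sigma(A)\subset\langle\sigma(F)\rangle$. ∎

### A.5. Proof of Corollary 6

Since $\rho\le1$, the largest modulus in $\langle\sigma(F)\rangle$ is $\rho$. Also, $R=\rho=1$ when $|\det F|=1$. Theorem 5 therefore gives the spectral radius.

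Products of the numbers $|\lambda_i|\in(0,1]$ take only finitely many values above any positive threshold. Hence $\overline{\langle\sigma(F)\rangle}$ lies in $\{0\}$ together with countably many circles, and it contains no disk. This proves part 1.

The inequality $\rho^{2s+2}<|\det F|$ is equivalent to $R<1$. It also forces $\rho<1$, because $|\det F|\le1$. This proves part 2. ∎

### A.6. Proof of Proposition 7

By Lemma 2, $\rho\le1$. If $|\lambda_i|=1$, then $\bar\lambda_i$ is also an eigenvalue, and $\lambda_i=\lambda_i^2\bar\lambda_i$ is a repeated product. Hence $\rho<1$. The origin is then asymptotically stable for $F$, and so for $f=\psi^{-1}\circ F\circ\psi$. ∎
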